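# A Telescoping Sum for Counting and Sampling Markov Equivalent DAGs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wienöbst, Bannach, and Liśkiewicz proved that the DAGs in a Markov equivalence class can be counted and uniformly sampled in polynomial time. We give a short new proof. When the classical root-picking recurrence is summed over all cliques with factorial weights, it telescopes, and only maximal cliques and minimal separators survive. The resulting formula can be evaluated with a cubic number of arithmetic operations and directly yields a sampler. We also recover sampling in linear time after preprocessing.

## 1 Introduction

A causal model is often described by a directed acyclic graph (DAG). Observational data generally determine this graph only up to its Markov equivalence class (MEC), which consists of the DAGs with the same skeleton and v-structures (Verma and Pearl 1990). The size of the class measures how much remains unknown, and uniform samples allow one to average over the remaining candidates. Since a class on $n$ vertices can have $n!$ members, neither task should rely on enumeration.

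He, Jia, and Yu (2015) approached the counting problem by *root-picking*: branch on the source vertex and recurse. This method was refined by Ghassami et al. (2019), Talvitie and Koivisto (2019), and Ganian, Hamm, and Talvitie (2020), but the worst-case bounds stayed exponential. Wienöbst, Bannach, and Liśkiewicz (2021) obtained polynomial time with *Clique-Picking*, which branches on an initial maximal clique. The journal version (2023) improves their sampler, Sharma (2023) adds background knowledge, and Liu, He, and Guo (2025) speed up the generation of subproblems. Every polynomial-time algorithm we know of for general MECs is a form of Clique-Picking.

The difficulty in that method is that one DAG can start with several maximal cliques. To count it once, the original proof selects a canonical clique using a rooted clique tree, "flowers" of cliques, and two partial orders. It then counts permutations with forbidden prefixes. The subproblems are found, and their number is bounded, through an analysis of lexicographic BFS. Counting alone takes sixteen lemmas and four propositions.

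We prove the same theorem with three elementary lemmas and one proposition, using none of these constructions. We never select a canonical clique, because the overcounting cancels in a signed sum. Chordality is needed only for textbook facts on maximal cliques and minimal separators. Our algorithm also meets the original bound on the run time.

Several ingredients have precedents. Lemma 2 is a version of root-picking. Wienöbst et al. (2021, Proposition 2) already sum over maximal cliques and minimal separators, with coefficients that count restricted permutations, and they relate their subproblems to minimal separators. Dynamic programming over full components is standard in treewidth algorithms (Bouchitté and Todinca 2001). The pattern "cliques minus separators" is familiar from decomposable models (Lauritzen 1996). To our knowledge, the telescoping argument and the formula in Proposition 1 are new.

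Section 2 fixes notation. Section 3 derives root-picking, and Sec. 4 makes it telescope. Section 5 gives the algorithm, and Sec. 6 proves the main theorem. The appendix contains the refinement to linear-time sampling, on which the main theorem does not depend.

## 2 Preliminaries

Let $G=(V,E)$ be an undirected graph with $n$ vertices and $m$ edges. For $U\subseteq V$, let $N(U)$ be the set of vertices outside $U$ with a neighbor in $U$. The *components* of $U$ are the vertex sets of the connected components of $G[U]$. We write $U+s$ and $U-s$ for adding and removing a vertex.

A *clique* is a possibly empty set whose vertices are pairwise adjacent. A *minimal separator* is a set that, for some two vertices, is inclusion-minimal among the sets separating them. We write $\Pi$ for the family of maximal cliques and $\Delta$ for the family of minimal separators, and we put $p=|\Pi|$. A graph is *chordal* if all its induced cycles are triangles. An undirected connected chordal graph is called a *UCCG*.

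An *acyclic moral orientation* (AMO) of $G$ directs all edges so that there is no directed cycle and the parents of every vertex form a clique. Their number is $\#\mathrm{AMO}(G)$. An MEC is given by its *CPDAG*, in which an edge is directed if all members agree on its direction and is undirected otherwise. We use two classical facts.

**Fact 1** (Andersson, Madigan, and Perlman 1997). *The undirected components of a CPDAG are UCCGs. The members of its MEC are exactly the graphs obtained by keeping the directed edges and choosing an AMO of each undirected component.*

**Fact 2** (see Blair and Peyton 1993). *A UCCG has $p\le n$ maximal cliques and at most $p-1$ minimal separators. Its minimal separators are cliques, and both families can be listed in time $O(n+m)$.*

From now on, $G$ is a fixed UCCG. It has at least one AMO, obtained by reversing a perfect elimination ordering.

As in the original paper, explicit time bounds charge one *operation* for an arithmetic step or for drawing a uniform integer from a given range. All our integers have $O(n\log n)$ bits. With fair coins, such a draw takes expected polynomial time.

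## 3 Root-Picking on Vertex Sets

Our subproblems are subsets of $V$. We think of such a set as coming after all other vertices.

**Definition 1.** For $U\subseteq V$, let $\mathcal A(U)$ be the set of orientations of the edges with at least one endpoint in $U$ such that

1. every edge between $N(U)$ and $U$ points into $U$,
2. there is no directed cycle, and
3. the parents of every vertex of $U$ form a clique of $G$.

Let $h(U)=|\mathcal A(U)|$.

Thus $h(V)=\#\mathrm{AMO}(G)$ and $h(\emptyset)=1$.

**Lemma 1.** *Restriction is a bijection from $\mathcal A(U)$ to $\prod_D\mathcal A(D)$, where $D$ ranges over the components of $U$. Hence $h(U)=\prod_D h(D)$.*

*Proof.* Each edge that meets $U$ meets exactly one component, so conditions 1 and 3 can be checked for each component separately. So can condition 2: vertices outside $U$ have no parents, so a directed cycle would lie inside one component. ∎

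For a nonempty connected set $C$, define its set of possible roots as
$$R(C)=\{\,s\in C \mid N(C)+s \text{ is a clique}\,\}.$$

**Lemma 2.** *Let $C$ be nonempty and connected. Every member of $\mathcal A(C)$ arises in exactly one way by choosing $s\in R(C)$ and $\beta\in\mathcal A(C-s)$ and adding to $\beta$ all edges from $N(C)$ to $s$. Every such choice gives a member of $\mathcal A(C)$. Hence*
$$h(C)=\sum_{s\in R(C)}h(C-s).$$

*Proof.* Let $\alpha\in\mathcal A(C)$. By acyclicity, some $s\in C$ has no parent in $C$. Take any other vertex $v\in C\cup N(C)$ and a shortest path $s=v_0,\dots,v_k=v$ in $G[C+v]$.

Unless $k=1$ and $v\in N(C)$, we have $v_1\in C$ and thus $v_0\to v_1$. Each inner vertex $v_i$ lies in $C$, and $v_{i-1},v_{i+1}$ are nonadjacent. So $v_{i-1}\to v_i$ forces $v_i\to v_{i+1}$, and $v$ has a parent in $C$.

For $v\in C$, this shows that $s$ is unique. For $v\in N(C)$, a parent in $C$ would violate condition 1, so $k=1$. The parent set of $s$ is therefore all of $N(C)$, and $s\in R(C)$. Deleting the edges into $s$ leaves a member of $\mathcal A(C-s)$.

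Conversely, take $s\in R(C)$ and $\beta\in\mathcal A(C-s)$. The added edges start at vertices without parents, so they create no cycle. They give $s$ the clique $N(C)$ as its parent set. The result lies in $\mathcal A(C)$, and $s$ is its vertex without a parent in $C$. ∎

## 4 Telescoping to Maximal Cliques and Minimal Separators

Iterating Lemma 2 can visit exponentially many sets. We now eliminate almost all of them.

**Definition 2.** A *full component* of a clique $Q$ is a component $D$ of $V\setminus Q$ with $N(D)=Q$. Let $c(Q)$ be the number of full components of $Q$, and let $\mathcal F=\Pi\cup\Delta\cup\{\emptyset\}$.

For cliques $S\subsetneq Q$, let $C(S,Q)$ be the component of $V\setminus S$ that contains $Q\setminus S$. It is a full component of $S$, because each vertex of $Q\setminus S$ is adjacent to all of $S$.

**Lemma 3.** *(a) Every clique $Q\notin\mathcal F$ has $c(Q)=1$. (b) If $Q\in\mathcal F$ and $D$ is a component of $V\setminus Q$, then $N(D)\in\mathcal F$.*

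*Proof.* (a) We have just seen that every nonmaximal clique has a full component. If $Q$ has two, pick a vertex in each. Then $Q$ separates these vertices. No proper subset does, since every vertex of $Q$ has neighbors in both components. So $Q\in\Delta$.

(b) Let $S=N(D)\subseteq Q$. If $S\ne Q$, then $D$ and $C(S,Q)$ are full components of $S$, and only the second meets $Q$. So $c(S)\ge2$, and $S\in\mathcal F$ by (a). ∎

A *piece* is a nonempty connected set $C$ such that $N(C)$ is a clique. For instance, $V$ is a piece. For a piece $C$, let
$$\mathcal Q(C)=\{\,Q \text{ a clique}\mid N(C)\subsetneq Q\subseteq N(C)\cup C\,\}.$$
Every $Q\in\mathcal Q(C)$ has the following property:

> $(*)$ The components of $C\setminus Q$ are exactly the components of $V\setminus Q$ that meet $C$. They include all full components of $Q$.

Indeed, any neighbor of a vertex of $C$ lies in $Q$ or in $C$. This gives the first statement. It also gives the second, because a full component contains a neighbor of a vertex of $Q\cap C$.

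**Proposition 1.** *Let $C$ be a piece and $S=N(C)$. Then:*
$$h(C)=\sum_{Q\in\mathcal F\cap\mathcal Q(C)}\bigl(1-c(Q)\bigr)\cdot|Q\setminus S|!\cdot h(C\setminus Q).\tag{1}$$

*Proof.* Let $Q\in\mathcal Q(C)$ and let $D$ be a full component of $Q$. By $(*)$, it is a component of $C\setminus Q$. Apply Lemma 2 to $D$ and multiply by the $h$-values of the other components. By Lemma 1, this gives
$$h(C\setminus Q)=\sum_{s\in R(D)}h\bigl(C\setminus(Q+s)\bigr).$$
A vertex $s\notin Q$ extends $Q$ to a clique precisely when it belongs to $R(D)$ for some full component $D$. Summing over all $c(Q)$ full components therefore yields
$$c(Q)\,h(C\setminus Q)=\sum_{s\notin Q:\ Q+s\in\mathcal Q(C)}h\bigl(C\setminus(Q+s)\bigr).\tag{2}$$

For $k\ge1$, let $\mathcal Q_k$ consist of the $Q\in\mathcal Q(C)$ with $|Q\setminus S|=k$, and put
$$t_k=k!\sum_{Q\in\mathcal Q_k}h(C\setminus Q).$$
Each member of $\mathcal Q_{k+1}$ has the form $Q+s$ with $Q\in\mathcal Q_k$ in exactly $k+1$ ways. Hence (2) implies
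$$k!\sum_{Q\in\mathcal Q_k}c(Q)\,h(C\setminus Q)=t_{k+1}.$$
Since $t_k=0$ for $k>n$, we obtain
$$\sum_{Q\in\mathcal Q(C)}\bigl(1-c(Q)\bigr)\,|Q\setminus S|!\;h(C\setminus Q)=\sum_{k\ge1}(t_k-t_{k+1})=t_1.$$
Lemma 2 says that $t_1=h(C)$. By Lemma 3(a), the terms with $Q\notin\mathcal F$ vanish. ∎

**Example 1.** We take the graph of Wienöbst et al. (2021, Example 3). Its maximal cliques are $\{1,2,3\}$, $\{2,3,4,5\}$, and $\{2,3,5,6\}$, each with $c=0$. Its minimal separators are $\{2,3\}$ and $\{2,3,5\}$, each with $c=2$. Removing one of these five sets leaves components among $\{1\}$, $\{4\}$, $\{6\}$, and $\{4,5,6\}$. The three singletons have $h=1$, and (1) gives
$$h(\{4,5,6\})=2!+2!-1!=3,$$
$$h(V)=3!\cdot3+4!+4!-2!\cdot3-3!=54.\qquad\diamond$$

## 5 The Counting Algorithm

Call a set *stored* if it is a component of $V\setminus Q$ for some $Q\in\mathcal F$. By Lemma 1 and $(*)$, the right-hand side of (1) needs the values of $h$ only on stored sets. Algorithm 1 computes these values in order of size.

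> **Algorithm 1.** *Input:* a UCCG $G$. *Output:* $\#\mathrm{AMO}(G)$.
>
> 1. List $\mathcal F$. For each $Q\in\mathcal F$, find the components of $V\setminus Q$ and the number $c(Q)$.
> 2. Set $H[C]\gets0$ for every stored set $C$.
> 3. Process all pairs $S\subsetneq Q$ of members of $\mathcal F$ in nondecreasing order of $|C(S,Q)|$. With $C=C(S,Q)$, perform
> $$H[C]\gets H[C]+\bigl(1-c(Q)\bigr)\cdot|Q\setminus S|!\cdot\prod_D H[D],$$
> where $D$ ranges over the components of $V\setminus Q$ that meet $C$.
> 4. Return $H[V]$.

**Theorem 1.** *Algorithm 1 ends with $H[C]=h(C)$ for every stored set $C$. In particular, its output is $\#\mathrm{AMO}(G)$.*

*Proof.* Let $C$ be stored. By Lemma 3(b), $N(C)\in\mathcal F$, so $C$ is a piece. Since $C(S,Q)$ is a full component of $S$, the pairs that update $H[C]$ are exactly the pairs $(N(C),Q)$ with $Q\in\mathcal F\cap\mathcal Q(C)$.

By $(*)$, the sets $D$ in such an update are the components of $C\setminus Q$. They are smaller than $C$, so their entries are already final and, by induction, correct. By Lemma 1, the updates add precisely the terms of (1). ∎

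## 6 The Complexity of Counting and Sampling

The following bound implies the bound $O(p^2(n+m))$ of Wienöbst et al. (2021).

**Theorem 2.** *Algorithm 1 uses $O(p(n+m)+p^2n)\subseteq O(n^3)$ operations on integers with $O(n\log n)$ bits.*

*Proof.* By Fact 2, $|\mathcal F|\le2p$, so step 1 costs $O(p(n+m))$. The sorted vertex lists of all components have total length at most $2pn$. A lexicographic radix sort identifies equal lists in time $O(pn)$, after which each component carries a pointer to its entry of $H$. Step 3 involves $O(p^2)$ pairs. They can be ordered by bucket sort, and testing and processing one pair costs $O(n)$.

A member of $\mathcal A(U)$ is determined by a topological ordering of $U$, so $h(U)\le|U|!$. Each entry of $H$ thus receives at most $2n$ terms, each of absolute value at most $n\cdot n!$. ∎

We arrive at the main theorem of Wienöbst et al. (2021, Theorem 5).

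**Theorem 3.** *Given a CPDAG, one can compute the size of its MEC, and draw an exactly uniform member of the MEC, in polynomial time.*

*Proof.* By Fact 1, it suffices to treat each UCCG separately. Theorems 1 and 2 settle counting.

For sampling, first run Algorithm 1. Formula (1) holds for *every* piece, whereas its right-hand side needs only stored values. So we can now evaluate $h$ on any piece in polynomial time.

Let $C$ be a piece with $h(C)>0$, initially $V$. For $s\in R(C)$, each component $D$ of $C-s$ is a piece, because $N(D)\subseteq N(C)+s$. We can therefore compute all values $h(C-s)$ by Lemma 1. Draw $s\in R(C)$ with probability $h(C-s)/h(C)$, direct the edges from $N(C)$ to $s$, and recurse independently on the components of $C-s$.

By Lemmas 1 and 2 and induction, each member of $\mathcal A(C)$ is produced with probability
$$\frac{h(C-s)}{h(C)}\cdot\frac1{h(C-s)}=\frac1{h(C)}.$$
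Every call removes one vertex, so there are $n$ calls in total. ∎

When many samples are wanted, it pays to move more work into the preprocessing. Wienöbst et al. (2021) achieve linear time per sample after $O(p^2nm)$ operations. Their journal version saves a factor $n$ in the preprocessing and samples in expected linear time. Our framework covers these guarantees as well.

**Theorem 4.** *After $O(p^2(n+m))$ operations of preprocessing, each uniform AMO of a UCCG can be drawn with $O(n+m)$ operations in the worst case.*

*Sketch of proof.* After picking a root, continue in a designated full component until the picked vertices complete a maximal clique. Such a run of $k$ roots can be drawn at once with $O(k^2)$ operations. The complete proof is in the appendix. ∎

## 7 Conclusion

Root-picking leads to a polynomial-time algorithm once its equations are added with factorial weights. A clique $Q$ then carries the factor $1-c(Q)$, and in a chordal graph this factor vanishes for all but linearly many cliques. That cancellation suffices for both counting and uniform sampling of Markov equivalent DAGs.

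## Appendix: Detailed Proof of Theorem 4

The design of this sampler is due to Wienöbst et al. (2021): draw a maximal clique by the alias method, draw an ordering that avoids a chain of forbidden prefixes, and recurse. We derive it from Lemmas 1 and 2, with an arbitrary numbering of the vertices in place of the clique tree.

Let $V=\{1,\dots,n\}$. The *leading component* of a nonmaximal clique is its full component with the smallest minimum. For $K\in\Pi$, a set $Q\subsetneq K$ is *forbidden for $K$* if $C(Q,K)$ is not the leading component of $Q$.

**Lemma 4.** *The sets forbidden for $K$ belong to $\mathcal F$ and form a chain under inclusion.*

*Proof.* A forbidden set has at least two full components, so it lies in $\mathcal F$ by Lemma 3(a).

Let $Q,Q'$ be forbidden, with leading components $D,D'$. The set $D'$ avoids both $Q'$ and $C(Q',K)$, so it avoids $K$. If $Q'\not\subseteq Q$, then a vertex of $Q'\setminus Q\subseteq C(Q,K)$ has a neighbor in $D'$. Hence $D'\subseteq C(Q,K)$, and
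$$\min D<\min C(Q,K)\le\min D'.$$
By symmetry, $Q\not\subseteq Q'$ implies $\min D'<\min D$. These inequalities cannot both hold. ∎

Let $S\subsetneq K$. For an ordering $s_1,\dots,s_k$ of $K\setminus S$, put $Q_i=S\cup\{s_1,\dots,s_i\}$. Call the ordering *allowed* if none of $Q_1,\dots,Q_{k-1}$ is forbidden for $K$. Let $\phi(S,K)$ be the number of allowed orderings.

**Lemma 5.** *Let $C$ be a piece and $S=N(C)$. The members of $\mathcal A(C)$ correspond bijectively to the triples consisting of a clique $K\in\Pi\cap\mathcal Q(C)$, an allowed ordering of $K\setminus S$, and some $\beta\in\mathcal A(C\setminus K)$. The orientation consists of $\beta$ and all edges from $Q_{i-1}$ to $s_i$, for $1\le i\le k$.*

*Proof.* Apply Lemma 2 to $C$ to split off a root $s_1$. As long as $Q_i$ is not a maximal clique, its leading component $D$ is a component of $C\setminus Q_i$ by $(*)$. Lemmas 1 and 2 then identify $\mathcal A(C\setminus Q_i)$ with the pairs consisting of a root $s_{i+1}\in R(D)$ and a member of $\mathcal A(C\setminus Q_{i+1})$.

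Compose these bijections. The resulting root sequences are exactly those that end in a maximal clique $K\in\mathcal Q(C)$ and have $s_{i+1}$ in the leading component of $Q_i$ for $1\le i<k$. Since $s_{i+1}\in C(Q_i,K)$, this condition says that $Q_i$ is not forbidden for $K$. ∎

**Lemma 6.** *Let $B\subseteq\{1,\dots,k-1\}$. Consider the permutations of $\{1,\dots,k\}$ whose first $b$ entries do not form the set $\{1,\dots,b\}$ for any $b\in B$. They can be counted, and one can be drawn uniformly, with $O(k^2)$ operations.*

*Proof.* Give a prefix of length $i$ and maximum $j$ the state $(i,j)$. The empty prefix has state $(0,0)$, and we must avoid the states $(b,b)$ with $b\in B$. Let $f(i,j)$ count the completions from state $(i,j)$ that do so. Then $f(k,k)=1$, and $f(b,b)=0$ for $b\in B$. In all other states,
$$f(i,j)=(j-i)\,f(i+1,j)+\sum_{j'=j+1}^{k}f(i+1,j'),$$
where the first term is omitted if $i=j$. This holds because the next entry is either one of the $j-i$ unused numbers below $j$ or a new maximum.

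With running sums, the table takes $O(k^2)$ operations, and the count is $f(0,0)$. To sample, choose the unused number $x$ in state $(i,j)$ with probability $f(i+1,\max(j,x))/f(i,j)$. Each of the $k$ steps costs $O(k)$, and the probabilities multiply to $1/f(0,0)$. ∎

**Proof of Theorem 4.** *Preprocessing.* Run Algorithm 1 and note the leading components of the nonmaximal members of $\mathcal F$. For each $K\in\Pi$, find its forbidden sets and order $K$ so that they are initial segments. By Lemma 4, this is possible in time $O(pn)$ per clique.

Now take a pair $S\subsetneq K$ with $S\in\mathcal F$ and $K\in\Pi$. Number $K\setminus S$ by $1,\dots,k$ in the inherited order. The forbidden sets that properly contain $S$ become the sets $S\cup\{1,\dots,b\}$, with $b$ ranging over some $B\subseteq\{1,\dots,k-1\}$. Lemma 6 thus computes $\phi(S,K)$.

Attach to the stored set $C=C(S,K)$ a record of weight $\phi(S,K)\,h(C\setminus K)$. It contains the numbered list $K\setminus S$, the set $B$, and pointers to the components of $C\setminus K$. One record costs $O(n+k^2)\subseteq O(n+m)$, as $K\setminus S$ is a clique. There are $O(p^2)$ records.

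As in the proof of Theorem 1, a stored set $C$ receives one record for each $K\in\Pi\cap\mathcal Q(C)$. By Lemma 5, their weights sum to $h(C)$. For each $C$, we set up the alias method (Vose 1991). After work linear in the number of records, it draws a record with probability proportional to its weight in $O(1)$ operations. For integer weights, it is exact in integer arithmetic.

*Sampling.* Start with $C=V$ and an empty list. Draw a record of $C$, draw a uniform allowed ordering of $K\setminus S$ by Lemma 6, and append it to the list. Then recurse independently on the components of $C\setminus K$. By Lemmas 1 and 5 and induction, each member of $\mathcal A(C)$ is selected with probability
$$\frac{\phi(S,K)\,h(C\setminus K)}{h(C)}\cdot\frac1{\phi(S,K)}\cdot\frac1{h(C\setminus K)}=\frac1{h(C)}.$$

Each component $D$ of $C\setminus K$ has $N(D)\subseteq K$. So, inductively, $N(C)$ is already on the list when the call for $C$ starts, and every vertex is listed after its parents. We obtain the selected AMO by directing all edges along the final list.

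The sets $K\setminus S$ of the individual calls are nonempty cliques that partition $V$. There are thus at most $n$ calls, and the sizes $k$ of these cliques satisfy $\sum k^2\le n+2m$. The total cost is $O(n+m)$. ∎
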